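# LP Relaxations of Vertex Deletion to an Additive Hereditary Class Are Either Half-Integral or as Hard as Any Linear Program

Claude

*Autonomous unpublished manuscript*

**Abstract.** Průša and Werner reduced general linear programming (LP), in nearly linear time, to the LP relaxations of nine particular combinatorial problems. We extend both types of their reductions to infinite families of problems, assuming sparse encoding and exact solutions. For vertex deletion to any fixed hereditary class of graphs, digraphs, or loopless relational structures that is closed under disjoint unions, the standard covering relaxation either is the vertex cover relaxation or is as hard as general LP, even with unit costs and bounded degree. If costs are allowed, hardness holds for every proper hereditary graph class containing all matchings. For partitioning into copies of a fixed connected structure, the relaxation is half-integral if that structure has two vertices. If it has more, already the feasible sets represent all rational polytopes in standard form. We also give a sufficient condition for hardness of edge deletion, prove hardness of the metric relaxation of unweighted max-cut, and show that the metric polytope on $O(\log d)$ points has a vertex with a coordinate equal to $1/d$.

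**Key words.** linear programming relaxation, nearly linear-time reduction, dichotomy, hereditary property, graph factor, metric polytope, universality

**AMS subject classifications.** 52B12, 68Q17, 90C05, 90C27

## 1. Introduction

Many combinatorial problems ask us to destroy all forbidden substructures of a graph, or to partition a graph into prescribed pieces. Their LP relaxations are a standard source of lower bounds and rounding algorithms. For vertex cover and perfect matching, the relaxations are half-integral and can be solved by network flow methods [1, 14]. One may hope for similar shortcuts for feedback vertex set, cluster deletion, or partition into paths on three vertices.

Průša and Werner [16] showed that several relaxations, including those of set cover and exact cover, have no shortcut that would not also speed up general LP. This leaves the above problems open, because each produces only a restricted kind of set cover or exact cover instance. They also asked which relaxations are easy. They listed vertex cover as an example and the metric relaxation of max-cut as a candidate [16, section 7.2].

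We answer this question completely for two families of problems and partly for a third.

1. **Vertex deletion.** Among hereditary classes closed under disjoint unions, the vertex cover relaxation is the only exception. LP reduces in nearly linear time to every other relaxation in this family, with unit costs and bounded degree. With costs, hardness extends to every proper hereditary graph class that contains all matchings.

2. **Factors.** If the allowed pieces are connected and all have the same number $h\ge3$ of vertices, then LP reduces in nearly linear time to finding a *feasible* point of the relaxation. For $h=2$ the relaxation is that of perfect matching.

3. **Edge deletion and max-cut.** Weighted edge deletion has a hard relaxation for every subgraph-closed class that contains all forests but not all cycles, and also for classes such as planar graphs. The same construction shows that the metric relaxation of max-cut is hard.

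Items 1 and 2 are LP counterparts of the NP-hardness theorems of Lewis and Yannakakis [13] and of Kirkpatrick and Hell [10]. Their hardness does not follow from those theorems. For instance, the reduction in [13] starts from vertex cover, whose relaxation is half-integral.

The closest earlier work is [16], which builds on [15] and is related to the universality theorem of De Loera and Onn [3]. Since then, Kyng, Wang, and Zhang [11] have reduced linear equations to packing LPs. Ding, Kyng, and Zhang [5], sharpening Itai [9], have reduced polynomially bounded LPs to directed two-commodity flow in nearly linear time. These results concern individual problems, and we know of no earlier classification of the families above.

We borrow three ideas. Exposing a face by adding up valid inequalities is the method of [16]. Splitting an extremal forbidden graph at a vertex goes back to [13], and our choice of that graph is the smallest-end-block device used, for example, by Farrugia [7]. Large girth is a familiar way to exclude unintended copies of a graph; see [8].

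## 2. Overview

This section states the results and derives their consequences. The reductions are constructed in sections 3–5.

### 2.1. Assumptions

As in [16], we use the RAM model and sparse encoding. An instance of a relaxation is given by the underlying structure and its nonzero costs. The problem itself (the class $\Pi$ or the family $\mathcal F$ below) is fixed, and constants may depend on it. We write $x(W)=\sum_{v\in W}x_v$.

Fix a finite list of relation symbols. A *structure* $G$ consists of a finite vertex set $V(G)$ and a set of tuples for each symbol. All structures are *loopless*: every tuple has at least two distinct entries. Thus there is only one structure on one vertex. Digraphs are structures, and so are graphs and uniform hypergraphs, for which we consider symmetric relations only.

A structure is *connected* if the graph joining the vertices that share a tuple is connected. The *degree* of a vertex is the number of tuples containing it. We write $G[W]$ for an induced substructure and $G+G'$ for a disjoint union.

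Classes of structures are closed under isomorphism and contain the structures with at most one vertex. A class is *hereditary* if it is closed under induced substructures, *additive* if it is closed under disjoint unions, and *proper* if it omits some structure. An *obstruction* of a hereditary class is a nonmember whose proper induced substructures are all members. Obstructions of an additive class are connected.

### 2.2. The intermediate form

Our reductions start from a system

$$\sum_{i\in s}\xi_i=1\quad(s\in S),\qquad \xi_i\ge0\quad(i\in I).\tag{1}$$

Here $S$ is a list of subsets of $I$, each of size one, two, or three. Repeated members count as different equations. The list is split into classes $S_1,S_2,S_3$, and each variable occurs in exactly one equation of each class. We call this form LFE-3DM and denote its solution set by $X$. Note that $X\subseteq[0,1]^I$.

**Theorem 2.1** ([16, Theorems 2.4 and 5.1]). *From a rational system $Ax=b$, $x\ge0$ with solution set $P$, one can construct in nearly linear time an LFE-3DM instance, a coordinate projection $\pi$, and a rational $\sigma\in(0,1]$ such that $\pi(X)/\sigma$ is contained in $P$ and contains all vertices of $P$.*

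The instance is the three-dimensional matching system of [16, section 5.2], in which every equation has between one and three variables.

We call a minimization relaxation *weakly universal* if a linear-time algorithm transforms every LFE-3DM instance into an instance of the relaxation, a threshold $\tau$, and a coordinate projection $\pi$ such that

$$c^Tx\ge\tau\quad\text{for all }x\in Q,\qquad \pi(\{x\in Q\mid c^Tx=\tau\})=\kappa X.\tag{2}$$

Here $Q$ is the feasible set, $c^Tx$ is the objective, and $\kappa$ is a fixed constant, either $1$ or $\frac12$. For maximization the inequality is reversed. A relaxation is *strongly universal* if such an algorithm achieves $\pi(Q)=X$. Apart from $\kappa$, these are the two types of reduction in [16].

### 2.3. Reduction to LP relaxations

For a hereditary class $\Pi$, the *vertex deletion problem* asks for a cheapest set of vertices whose removal puts $G$ into $\Pi$. Its standard relaxation is

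$$\min\{c^Tx\mid x\ge0,\ x(W)\ge1\text{ whenever }G[W]\notin\Pi\}.\tag{3}$$

It suffices to keep the sets $W$ that induce obstructions.

**Theorem 2.2.** *Let $\Pi$ be an additive hereditary class.*

*(a) If every obstruction has two vertices, then (3) is a vertex cover relaxation. It is half-integral and reduces in linear time to maximum flow.*

*(b) Otherwise (3) is weakly universal, even with unit costs and bounded degree.*

*Proof.* In case (a), take the graph of the pairs that induce obstructions and apply [14]. Each such pair lies in a tuple, so this graph has linear size. For (b), see section 4.1. ∎

For graphs, case (a) comprises only the class of edgeless graphs and the class of all graphs. Case (b) includes feedback vertex set (undirected or directed), odd cycle transversal, and deletion to cluster, chordal, interval, perfect, or planar graphs.

**Theorem 2.3.** *Let $\Pi$ be a proper hereditary class containing every structure whose components have at most two vertices. Then (3) is weakly universal, even with bounded degree and with unit costs on all but $O(1)$ vertices.*

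*Proof.* See section 4.2. ∎

This adds nonadditive classes such as toroidal, apex, and circular-arc graphs.

Next, let $\mathcal F$ be a nonempty family of connected structures, each with $h$ vertices. A *tile* of $G$ is a set $W$ such that $G[W]$ is isomorphic to a member of $\mathcal F$. The *factor problem* asks for a partition of $V(G)$ into tiles. Its relaxation has one variable per tile:

$$\sum_{W\ni v}y_W=1\quad(v\in V(G)),\qquad y\ge0.\tag{4}$$

To allow copies of a graph $H$ that are not induced, let $\mathcal F$ consist of all supergraphs of $H$ on the same vertices.

**Theorem 2.4.** *Let $\mathcal F$ be a nonempty family of connected structures with $h$ vertices each. If $h=2$, then (4) is a perfect matching relaxation and is half-integral. If $h\ge3$, then (4) is strongly universal, even with bounded degree.*

*Proof.* The case $h=2$ is classical [1]. For $h\ge3$, see section 5. ∎

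For a subgraph-closed class $\Pi$ of graphs, the *edge deletion problem* has the relaxation

$$\min\{c^Tx\mid x\ge0,\ x(E(G'))\ge1\text{ for every subgraph }G'\notin\Pi\text{ of }G\}.\tag{5}$$

**Theorem 2.5.** *Let $\Pi$ be a subgraph-closed class of graphs. Suppose there is a graph $N$ with vertices $a,a'$, possibly equal, such that*

*(i) joining $a$ to $a'$ by three edges through two new vertices gives a graph $H\notin\Pi$, and*

*(ii) $\Pi$ contains every graph whose 2-connected blocks are all isomorphic to subgraphs of $N$.*

*Then (5) is weakly universal, with nonnegative integer costs of linear sum.*

*Proof.* See section 4.3. ∎

The hypothesis holds if $\Pi$ contains all forests but omits a cycle $C_k$: let $N$ be a path with $k-3$ edges and ends $a,a'$. It also holds if $\Pi$ is proper and minor-closed, contains $K_2$, and contains every graph whose blocks it contains. In that case, obtain $N$ by deleting an edge $aa'$ from a minimal nonmember.

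The *metric polytope* $\mathrm{MET}(V)$, for $|V|\ge3$, consists of the vectors $y$ indexed by pairs from $V$ that satisfy

$$y_{uv}\le y_{uw}+y_{wv},\qquad y_{uv}+y_{uw}+y_{wv}\le2\tag{6}$$

for all distinct $u,v,w$. These inequalities imply $0\le y\le1$. The metric relaxation of max-cut on a graph $(V,E)$ maximizes $y(E)$ over $\mathrm{MET}(V)$.

**Theorem 2.6.** *The metric relaxation of max-cut on unweighted simple graphs is weakly universal. Moreover, for every integer $d\ge2$, a metric polytope on $O(\log d)$ points has a vertex with a coordinate equal to $1/d$.*

*Proof.* See section 4.4. ∎

### 2.4. Main results

**Corollary 2.7.** *The LP problem reduces in nearly linear time to solving exactly any relaxation that Theorems 2.2–2.6 show to be universal. For (4) with $h\ge3$, finding a feasible point suffices.*

*Proof.* By duality and slack variables, an LP reduces in linear time to a system $Ax=b$, $x\ge0$ [16, Theorems 2.1 and 2.2]. This system is solvable iff the LP is feasible and bounded, and each solution gives an optimum of the LP. Its solution set has a vertex whenever it is nonempty, so Theorem 2.1 preserves solvability. Now apply the definition of universality. ∎

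**Corollary 2.8.** *Every nonempty rational polytope $\{x\ge0\mid Ax=b\}$ is, up to scale, a coordinate projection of the optimal set of an instance of each weakly universal relaxation above. It is also such a projection of the feasible set of an instance of (4), for each $\mathcal F$ with $h\ge3$. The instances can be constructed in nearly linear time.*

*Proof.* For a polytope $P$, convexity in Theorem 2.1 gives $\pi(X)/\sigma=P$. Compose the projections. ∎

## 3. Smallest lobes

When gadgets are glued together, parts of different gadgets may combine into an unintended obstruction or tile. Since the family of obstructions is arbitrary and may be infinite, we cannot inspect it. We control it through an extremal choice.

A *lobe* of a connected structure $H$ is a set $B\subseteq V(H)$ with $|B|\ge2$ and a *root* $r\in B$, such that every tuple meeting $B\setminus\{r\}$ lies in $B$. The whole vertex set, with any root, is a lobe if it has at least two elements.

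Let $\mathcal F$ be a nonempty family of connected structures, each with at least two vertices. Choose $H\in\mathcal F$ and a lobe $B$ of $H$, with root $r$, so that $b=|B|$ is as small as possible over the whole family. The set

$$A=(V(H)\setminus B)\cup\{r\}$$

is called the *trunk*. Thus $H$ is obtained by gluing $H[A]$ and $H[B]$ at $r$, and $|V(H)|=|A|+b-1$.

**Lemma 3.1.** *Let $G[W]$ be isomorphic to a member of $\mathcal F$. Let $L\subseteq V(G)$ and $z\in V(G)\setminus L$. If $|L|\le b-2$ and every tuple of $G[W]$ meeting $L$ lies in $L\cup\{z\}$, then $W\cap L=\emptyset$.*

*Proof.* Suppose not, and put $T=W\cap(L\cup\{z\})$. By connectivity, a vertex of $W\cap L$ lies in a tuple of $G[W]$, so $|T|\ge2$. Then $T$ is a lobe of $G[W]$, with root $z$ if $z\in W$ and with any root otherwise. But $|T|\le b-1$, contradicting the choice of $b$. ∎

## 4. Weak reductions to LP relaxations

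### 4.1. Vertex deletion, additive classes

Apply section 3 to the obstructions of $\Pi$, and fix $p\in B\setminus\{r\}$. Let $K$ be an obstruction with at least three vertices. Given (1), build $G$ from the following pieces.

- For each equation $s$, take a copy $K_s$ of $K$. Choose distinct vertices $u_{is}$ ($i\in s$) in it, called *ports*.
- For each variable $i$, take a copy $A_i$ of $H[A]$, with root $w_i$.
- For each $i\in s\in S$, take a copy $B_{is}$ of $H[B]$. Identify its vertex $r$ with $w_i$ and its vertex $p$ with $u_{is}$. Its other $b-2$ vertices form its *interior*.

We use the same symbols for the pieces and their vertex sets. Every vertex lies in at most four pieces, so $G$ has bounded degree and linear size. Any other piece meets $K_s$, or $A_i\cup B_{is}$, in at most one vertex. Hence these two sets induce copies of $K$ and $H$, respectively.

**Lemma 4.1.** *If $W$ induces an obstruction in $G$, then either $W=K_s$ for some $s$, or $W\supseteq\{w_i,u_{is}\}$ for some $i\in s$.*

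*Proof.* Suppose $W$ contains none of the pairs $\{w_i,u_{is}\}$. Consider a piece $B_{is}$ with interior $L$. The set $W$ misses one of $w_i,u_{is}$; let $z$ be the other. Every tuple of $G[W]$ meeting $L$ lies in $L\cup\{z\}$, so Lemma 3.1 gives $W\cap L=\emptyset$. Thus $W$ has at most one vertex in $B_{is}$ and contains no tuple of it.

All tuples of $G[W]$ therefore come from the pairwise disjoint pieces $A_i$ and $K_s$. As $G[W]$ is connected, it lies in one of them. This piece is not $A_i$, because $H[A]$ is a proper induced substructure of an obstruction and so belongs to $\Pi$. Hence $W\subseteq K_s$, and minimality of $K$ gives equality. ∎

**Theorem 4.2.** *With unit costs, the constructed instance of (3) has value at least $\tau=|I|+\frac23|S|$. In every feasible point of value $\tau$, the three ports of each variable $i$ have a common value $\xi_i$. The vectors $\xi$ arising in this way are exactly the solutions of (1).*

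*Proof.* Every feasible $x$ satisfies

$$x(K_s)\ge1,\qquad x(A_i\cup B_{is})\ge1.\tag{7}$$

Add the inequalities of the first kind with multiplier $\frac23$ and those of the second kind with multiplier $\frac13$. Since each variable occurs three times, the right-hand sides sum to $\tau$. On the left, the vertices of the pieces $A_i$ and the ports have coefficient $1$. The other vertices of $K_s$ have coefficient $\frac23$, and interior vertices have coefficient $\frac13$. Hence $x(V(G))\ge\tau$.

Equality holds iff all inequalities (7) are tight and $x$ vanishes on the vertices with coefficient less than $1$. In that case

$$x_{u_{is}}=1-x(A_i),\qquad \sum_{i\in s}x_{u_{is}}=1.$$

So $\xi_i=x_{u_{is}}$ does not depend on $s$, and $\xi$ solves (1).

Conversely, let $\xi$ solve (1). Put $x_{u_{is}}=\xi_i$, $x_{w_i}=1-\xi_i$, and $x=0$ elsewhere. By Lemma 4.1, every obstruction has weight at least $1$, so $x$ is feasible. It meets the conditions for equality, so its value is $\tau$. ∎

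This proves Theorem 2.2(b), with $\pi$ retaining one port of each variable.

### 4.2. Vertex deletion, nonadditive classes

Let $\Pi$ be as in Theorem 2.3. We find an additive subclass, and a fixed structure $R$ in whose presence $\Pi$ imposes the inequalities (7) of that subclass.

Consider the additive hereditary subclasses of $\Pi$ that contain all structures with components of at most two vertices. At least one exists, and the union of a chain of them is again one. By Zorn's lemma there is a maximal one, $\Pi^*$. It is proper, and all its obstructions have at least three vertices. We can therefore carry out section 4.1 for $\Pi^*$ with $K=H$, obtaining $G$ and $\tau$.

The induced substructures of the structures $mH+Z$, with $m\ge0$ and $Z\in\Pi^*$, form an additive hereditary class strictly larger than $\Pi^*$. By maximality, some $mH+Z$ lies outside $\Pi$. Choose one with $m$ smallest, so that $m\ge1$, and put $R=(m-1)H+Z$. Then

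$$R+H\notin\Pi,\qquad R+Z'\in\Pi\quad\text{for all }Z'\in\Pi^*.\tag{8}$$

The second statement follows from the minimality of $m$, because $Z+Z'\in\Pi^*$.

Take the instance $G+R$, with unit costs on $G$ and cost $\lceil\tau\rceil+1$ on each vertex of $R$. Let $x$ be feasible and put $\rho=x(V(R))$. By (8), inequalities (7) hold with right-hand side $1-\rho$. The multipliers above give $x(V(G))\ge\tau(1-\rho)$, so the objective is at least $\tau+\rho$. If it equals $\tau$, then $\rho=0$. The first part of the proof of Theorem 4.2, which uses only (7), then shows that the ports carry a solution of (1).

Conversely, take the point built from a solution $\xi$ in Theorem 4.2 and extend it by zero on $R$. If a set $W$ induces a nonmember of $\Pi$, then by (8) the set $W\cap V(G)$ induces a nonmember of $\Pi^*$. Its weight is therefore at least $1$. The point is feasible and has value $\tau$, which proves Theorem 2.3.

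### 4.3. Edge deletion

In this and the next subsection we use only that the equations of (1) have at most three variables. We first arrange that no variable exceeds $\frac12$.

**Lemma 4.3.** *From (1) one can construct in linear time a system in nonnegative variables, each colored $1$, $2$, or $3$, with the following properties. Three variables are fixed to zero, and every other equation has the form $\alpha+\beta+\gamma=1$ with one variable of each color. All coordinates of all solutions are at most $\frac12$. A coordinate projection maps the solution set onto $\frac12X$.*

*Proof.* For each color $k$, introduce variables $o^k,\eta^k$ and $p_i^k,q_i^k$ ($i\in I$). Fix $o^k=0$. Whenever $\{j,k,l\}=\{1,2,3\}$, impose

$$\eta^j+\eta^k+o^l=1,\qquad p_i^j+q_i^k+\eta^l=1.$$

The first equations say that every $\eta^k$ equals $\frac12$. The second then say that $q_i^k=\xi_i/2$ and $p_i^k=(1-\xi_i)/2$ for some $\xi_i\in[0,1]$ independent of $k$.

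For $s=\{i_1,i_2,i_3\}$, impose $p_{i_1}^1+p_{i_2}^2+p_{i_3}^3=1$. If $s$ is smaller, replace each missing term by $\eta^k$ of the same color. In either case the equation is equivalent to $\sum_{i\in s}\xi_i=1$. Project onto the variables $q_i^1$. ∎

From this system, build an edge-colored simple graph $\Gamma$.

- For each variable $\alpha$, take a separate *home edge* of the color of $\alpha$.
- For each equation $\alpha+\beta+\gamma=1$, take a separate triangle. Its edges represent the three variables and have their colors.
- For each triangle edge representing $\alpha$, join both its ends to both ends of the home edge of $\alpha$. These four *cross edges* form two perfect matchings, which receive the two remaining colors.

The last step creates a copy of $K_4$, called a *wire*. The *listed triangles* are the triangles of the equations and the four triangles of each wire. Each has one edge of every color.

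**Lemma 4.4.** *(a) Let $x\ge0$ give weight $1$ to every listed triangle and weight $0$ to the home edges of $o^1,o^2,o^3$. Then its values on the home edges solve the system of Lemma 4.3.*

*(b) Every solution of that system arises from such an $x$ with $x\le\frac12$ and $x(C)\ge1$ for every cycle $C$ of $\Gamma$.*

*Proof.* (a) Consider a wire with home edge $e$, triangle edge $e'$, and total cross weight $t$. Its two triangles through $e$ give $2x_e+t=2$. Its two triangles through $e'$ give $2x_{e'}+t=2$. Hence $x_e=x_{e'}$, and the claim follows.

(b) Give the value $\alpha$ to the home edge of $\alpha$ and to all triangle edges representing $\alpha$. Give the value $(1-\alpha)/2\in[\frac14,\frac12]$ to the cross edges of its wires. All listed triangles then have weight $1$.

A cycle has an even number of cross edges. If it has none, it is the triangle of an equation. If it has at least four, its weight is at least $1$.

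If it has exactly two, they join the same home edge to the same triangle. They thus belong to one wire and have total weight $1-\alpha$. Since they are distinct, the cycle also contains the home edge, or a path in the triangle between the ends of the edge representing $\alpha$. This part has weight $\alpha$ or $1-\alpha$. Both are at least $\alpha$, because $\alpha\le\frac12$. ∎

*Proof of Theorem 2.5.* Obtain $G$ from $\Gamma$ as follows. For each edge $uv$ of color $3$, take a new copy of $N$, identify its vertex $a'$ with $v$, and replace $uv$ by the edge $ua$. We continue to regard $ua$ as an edge of $\Gamma$. Every listed triangle becomes a copy of $H$.

Consider the inequalities of (5) for these copies of $H$. Add to them the inequalities $x_e\ge0$ for all edges in the copies of $N$ and for the home edges of $o^1,o^2,o^3$. Let $c^Tx\ge\tau$ be their sum. There are linearly many summands, each of constant size. A feasible point has value $\tau$ iff all summands are tight, and then Lemma 4.4(a) applies.

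Conversely, take $x$ from Lemma 4.4(b) and extend it by zero on the copies of $N$. All summands are tight, so it remains to prove feasibility.

Each copy of $N$ contains just one vertex of $\Gamma$ and can meet other copies only there. Hence a cycle of $G$ that does not lie in one copy uses an edge of $\Gamma$. Shrinking each copy to its vertex of $\Gamma$ turns this cycle into a nonempty closed trail of $\Gamma$, so its weight is at least $1$.

Thus, in a subgraph of weight less than $1$, every cycle lies in a copy of $N$. Any two edges of a 2-connected block lie on a common cycle, so each such block also lies in a copy of $N$. By (ii), the subgraph belongs to $\Pi$. Therefore $x$ is feasible, and (2) holds with $\kappa=\frac12$. ∎

### 4.4. Maximum cut

We use Barahona's theorem [2] (see also [4, section 27.3]). For a graph $(V,E)$, a vector $y\in[0,1]^E$ extends to a point of $\mathrm{MET}(V)$ iff

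$$\sum_{e\in F}(1-y_e)+\sum_{e\in C\setminus F}y_e\ge1\tag{9}$$

for every cycle $C$ and every $F\subseteq C$ of odd size.

We also use two operations that preserve (6). One adds a *duplicate* $v'$ of a point $v$, with $y_{vv'}=0$ and $y_{uv'}=y_{uv}$. The other adds an *antipode* $v'$, with $y_{vv'}=1$ and $y_{uv'}=1-y_{uv}$. By (6), the equality $y_{vv'}=1$ forces $v'$ to be an antipode of $v$.

*Proof of Theorem 2.6.* Take the graph $\Gamma$. For each $i\in I$, let $u_iv_i$ be the home edge of $q_i^1$ and attach a pendant edge $v_iv_i'$. Add up the inequalities $y(T)\le2$ over the listed triangles $T$, and the inequalities $y_e\le1$ over the pendant edges and the home edges of $o^1,o^2,o^3$. The result is a valid inequality $c^Ty\le\tau$ with nonnegative integer coefficients of linear sum.

If it is tight, then $x=1-y$ satisfies Lemma 4.4(a) on $\Gamma$, and $y_{u_iv_i'}=x_{u_iv_i}$. These coordinates form a point of $\frac12X$.

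Conversely, take $x$ from Lemma 4.4(b) and put $y=1-x$ on the edges of $\Gamma$. Since $x\le\frac12$, the left-hand side of (9) is at least $x(C)\ge1$. So $y$ extends to the metric polytope. Adding the antipodes $v_i'$ gives a point of value $\tau$.

To remove the weights, replace each edge $uv$ by $c_{uv}$ paths $u,f,g,v$ with new inner vertices. By (6),

$$y_{uf}+y_{fg}+y_{gv}\le(2-y_{ug})+(y_{ug}+y_{uv})=2+y_{uv}.$$

Equality is attained when $f$ is an antipode and $g$ a duplicate of $u$. Hence the unweighted instance has threshold $\tau+2\sum_ec_e$, and the points attaining it project onto the points attaining $\tau$ before the replacement. This proves weak universality.

For the second claim, use the binary expansion of $d$ to choose integers $1=n_0<n_1=2<\dots<n_m=d$, with $m=O(\log d)$ and $n_j\in\{2n_{j-1},\,n_{j-1}+1\}$. Impose $\xi_m=1$ and $\xi_j=\xi_{j-1}+\xi_j'$, where $\xi_j'$ is required to equal $\xi_{j-1}$ or $\xi_0$, accordingly. The unique solution has $\xi_j=n_j/d\le1$.

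Each equality between two sums of variables can be written as two equations of the form (1): add the same new slack variable to both sums and require both results to equal $1$. Apply the reduction to this system. It gives a nonempty face of a metric polytope on $O(\log d)$ points, and one coordinate equals $\xi_1/2=1/d$ throughout that face. Take any vertex of the face. ∎

## 5. Strong reductions to LP relaxations

We now prove Theorem 2.4 for $h\ge3$. Apply section 3 to $\mathcal F$, so that $h=|A|+b-1$. The equations (4) themselves prevent a trunk from being split between tiles.

**Lemma 5.1.** *Suppose a copy $A'$ of $H[A]$ is attached to the rest of $G$ only at its root $w$. If $y$ satisfies (4), then every tile $W$ with $y_W>0$ that meets $A'$ contains $A'$.*

*Proof.* Let $v\in A'\setminus\{w\}$. A tile containing $v$ is connected and has more than $|A'|$ vertices, so it contains $w$. The tiles through $v$ have total weight $1$, as do the tiles through $w$. Hence every tile of positive weight through $w$ contains $v$. ∎

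### 5.1. Lobes with two vertices

Let $b=2$, so $|A|=h-1$. List each equation of $S_3$ a total of $h-2$ times. This does not change $X$, and every variable now occurs in exactly $h$ equations.

For each variable $i$, take a copy $H_i$ of $H$ and label its vertices $u_{is}$ by the equations $s\ni i$. For each equation $s$, take a copy $A_s$ of $H[A]$ with root $w_s$. For each $i\in s$, place a copy of $H[B]$ on $\{w_s,u_{is}\}$, rooted at $w_s$. The sets $V(H_i)$ and $W_{is}=A_s\cup\{u_{is}\}$ are tiles.

No other tile can have positive weight. If such a tile meets $A_s$, it contains $A_s$ by Lemma 5.1, and by connectivity its one remaining vertex is some $u_{is}$. If it meets no trunk, it lies in some $H_i$ and so equals $V(H_i)$. Therefore (4) reduces to

$$y_{V(H_i)}+y_{W_{is}}=1,\qquad\sum_{i\in s}y_{W_{is}}=1,\qquad y\ge0.$$

Its solutions are exactly $y_{W_{is}}=\xi_i$, $y_{V(H_i)}=1-\xi_i$ with $\xi\in X$.

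### 5.2. Larger lobes

Let $b\ge3$. A *cycle* of a hypergraph is a cycle in its incidence graph. Its *length* is the number of its hyperedges, which equals the number of its vertices. A *fractional perfect matching* is a nonnegative weighting of the hyperedges with total weight $1$ at every vertex.

**Lemma 5.2.** *From (1) one can construct in linear time a $b$-uniform hypergraph with degrees at most three and no cycle of length at most $h$, whose fractional perfect matchings have $X$ as a coordinate projection. Some vertices are marked so that every hyperedge contains exactly one marked vertex.*

*Proof.* List each equation of $S_3$ a total of $b-2$ times, so that every variable occurs in $b$ equations.

Fix a connected $b$-regular bipartite graph $Y$ of girth at least $h+2$. It can be taken to be a component of the bipartite double cover of a regular graph of large girth [6]. Fix a perfect matching $M$ of $Y$ and a node $z$. The graph $Y-z$ is connected. Indeed, counting the edges of one of its components from both sides shows that the number of edges from that component to $z$ is a positive multiple of $b$.

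For each variable $i$, take a copy of $Y-z$ and keep the $b$ edges formerly at $z$ as dangling edges. Assign these bijectively to the equations containing $i$, with the edge of $M$ going to the equation in $S_1$.

The vertices of the hypergraph are the equations and the nondangling edges of all copies. Each node of each copy gives a hyperedge consisting of its $b$ incident edges, a dangling edge being replaced by its equation. Mark the equations of $S_1$ and the copies of edges of $M$. Each hyperedge then has exactly one marked vertex.

In a fractional perfect matching, adjacent nodes of a copy have weights summing to $1$. By connectivity, the nodes of the $i$th copy on the side opposite to $z$ have a common weight $\xi_i$, and the others have weight $1-\xi_i$. The remaining constraints are exactly (1).

A cycle of the hypergraph either is a cycle of one copy, or passes through a copy along a path between two distinct neighbors of $z$. In both cases it has at least $h+1$ hyperedges. ∎

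Build $G$ by placing a copy of $H[B]$ on every hyperedge, rooted at its marked vertex, and attaching a copy of $H[A]$ by its root to every marked vertex. For a hyperedge $e$, let $W_e$ be the union of $e$ and the trunk at its marked vertex. Two hyperedges share at most one vertex, so $W_e$ induces $H$ and is a tile.

**Theorem 5.3.** *In every solution of the constructed system (4), each tile of positive weight is one of the sets $W_e$.*

*Proof.* Let $y_W>0$. Call a hyperedge or a trunk *active* if it has at least two vertices in $W$. Every tuple of $G[W]$ lies in an active piece, so the incidence graph between $W$ and the active pieces is connected. A trunk meets other pieces in only one vertex and cannot lie on a cycle. Any cycle of hyperedges needs more than $h$ vertices. Hence this incidence graph is a tree.

If only one piece is active, it contains $W$. As $|A|<h$, it is a hyperedge $e$. Then $b=h$ and $W=e=W_e$.

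Otherwise the tree has at least two *end pieces*, each sharing just one vertex of $W$ with the other active pieces. The intersection of an end piece with $W$ is a lobe of $G[W]$, so it has at least $b$ vertices.

If some end piece is a hyperedge $e$, then $e\subseteq W$. Lemma 5.1 gives $W_e\subseteq W$, and both sets have size $h$, so they are equal.

If two end pieces are trunks, then $|A|\ge b$. These trunks are disjoint, and both lie in $W$ by Lemma 5.1. Thus $h\ge2|A|\ge|A|+b=h+1$, which is impossible. ∎

On the tiles $W_e$, system (4) is the fractional perfect matching system of the hypergraph, since the equations at trunk vertices repeat the equation at the root. Lemma 5.2 now gives $\pi(Q)=X$.

In both subsections, every vertex lies in at most four pieces of constant size. So $G$ has bounded degree and is constructed in linear time. This completes the proof of Theorem 2.4.

## 6. P-hardness

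**Theorem 6.1.** *For each weakly universal relaxation in section 2.3, comparing the optimal value with a given threshold is P-hard under log-space reductions. So is deciding the feasibility of (4) when $h\ge3$.*

*Proof.* Feasibility of LFE-3DM is P-hard by [16, Theorems 6.1 and 6.2], applied to the construction cited in Theorem 2.1. Our reductions replace each variable, equation, and incidence by a fixed gadget, and add constantly many further objects. Vertex names, costs, and thresholds are obtained by counting. All of this can be done with a constant number of counters. ∎

## 7. Comments

### 7.1. Consequences for algorithms

An exact algorithm with running time $O(n^\gamma)$, $\gamma\ge1$, for any of the hard relaxations would solve every sparse LP of encoding size $n$ in time $n^\gamma\log^{O(1)}n$. One example is fractional feedback vertex set on unweighted graphs of bounded degree.

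The optimal value alone decides feasibility of the input system. The same is therefore true of the dual problems, such as fractional packing of vertex-disjoint cycles.

The weak reductions do not rule out fast approximation with fixed accuracy. The strong reductions preserve more: any linear objective on $X$, padded with zeros, takes the same values on the feasible set of (4).

### 7.2. The metric polytope

Průša and Werner noted that the construction of Laurent and Poljak [12] uses at least $3d-1$ points to obtain a vertex with denominator $d$, and asked whether $O(\log d)$ points suffice. Theorem 2.6 shows that they suffice for a coordinate with denominator $d$, and it rules out the metric relaxation as an easy case. We do not control the other coordinates, so the least common denominator of our vertex may be a proper multiple of $d$.

### 7.3. What remains open

Theorems 2.2 and 2.4 classify their families completely, whereas Theorems 2.3 and 2.5 are sufficient conditions. We have not classified vertex deletion to nonadditive hereditary classes that omit some matching, such as split graphs. Nor have we classified edge deletion in general, or factors with pieces of different sizes.

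Looplessness is essential in Theorem 2.2, because the construction identifies vertices that play different roles. With vertex colors one can express minimum vertex cut, whose obstructions are arbitrarily long paths and whose relaxation is integral.
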